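# Optimal Pricing and Minimax Regret under Long-term Reference Effects with Nonparametric Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic pricing when customers compare the current price with the average of all past prices. Agrawal and Tang (2024) introduced this model, solved it for linear base demand, and asked how to price and learn beyond that case. We answer both questions.

For a general nonincreasing base demand and a positive gain effect, a scalar differential equation produces a curve of shadow prices. Maximizing the shadow-adjusted revenue in each round is optimal up to $O(\log T)$. If customers react to both gains and losses, the revenue loss of *every* price sequence is equivalent to the sum of its single-round losses.

We then determine the minimax regret when the base demand is unknown and $\beta$-Hölder. It is $\widetilde\Theta(T^{\gamma(\beta)})$, where $\gamma(\beta)$ equals $\frac{\beta+1}{2\beta+1}$ for $1\le\beta\le2$, $\frac{\beta+1}{3\beta-1}$ for $2\le\beta\le1+\sqrt2$, and $\frac{2\beta+1}{4\beta+1}$ thereafter. Monotonicity alone gives $\widetilde\Theta(T^{2/3})$. Thus these reference effects never raise the classical regret exponent, and they strictly lower it for $\beta>2$. If customers react only to losses, the exponent rises to $\frac{2\beta+1}{3\beta+1}$.

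## 1 Introduction

Price trackers and "usual price" labels let customers judge an offer against a product's whole history. A price below the historical average looks like a deal and lifts demand. A price above it depresses demand.

Agrawal and Tang (2024) model this through the *averaging reference mechanism* (ARM). They show that a fixed price can lose a constant fraction of the optimal revenue, and that some markdown policy is always near-optimal. For linear base demand, they compute this markdown and learn it with $\widetilde O(\sqrt T)$ regret.

Linearity reduces their policy to two numbers. The first questions they leave open are what the optimal policy looks like for general demand, and whether it can be learned nonparametrically. Learning looks harder here than in ordinary pricing. The seller has a single trajectory, past prices are never forgotten, and the right price today depends on demand at prices that should be posted only much later.

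We show that the future enters each pricing decision through one stable number, a shadow price. This reduction leads to matching upper and lower regret bounds at every smoothness level.

### 1.1 Our Contributions and Results

**Characterization for general demand.** Theorem 1 gives a markdown whose revenue is within $O(\log T)$ of the optimum. It needs neither continuity of demand nor concavity of revenue. It also bounds the loss of an arbitrary price sequence, from above and below, by a sum of single-round losses. Proposition 1 shows that the shadow prices are Lipschitz in the demand function, even where the optimal prices jump.

**Minimax regret.** Theorems 2 and 3 and Proposition 2 establish the last two columns below. Each entry is the exponent of $T$ in the minimax regret, up to logarithmic factors.

| Smoothness | No reference effect (known) | Gain and loss effects | Loss effect only |
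|---|---|---|---|
| Monotone only | $2/3$ | $2/3$ | $3/4$ |
| $1\le\beta\le2$ | $\frac{\beta+1}{2\beta+1}$ | $\frac{\beta+1}{2\beta+1}$ | $\frac{2\beta+1}{3\beta+1}$ |
| $2\le\beta\le1+\sqrt2$ | $\frac{\beta+1}{2\beta+1}$ | $\frac{\beta+1}{3\beta-1}$ | $\frac{2\beta+1}{3\beta+1}$ |
| $\beta\ge1+\sqrt2$ | $\frac{\beta+1}{2\beta+1}$ | $\frac{2\beta+1}{4\beta+1}$ | $\frac{2\beta+1}{3\beta+1}$ |

The upper bounds allow unknown reference parameters. The lower bounds hold even when these are known.

The middle column is the larger of two costs. The first is the cost of finding the best price for the current shadow price. For $\beta>2$ it falls below the classical rate, because the markdown itself supplies exploration. The second is the cost of learning *in advance* where the markdown should end, which determines its timing. The two costs cross at $\beta=1+\sqrt2$.

### 1.2 Related Work

**Dynamic pricing with reference effects.** Fibich et al. (2003) and Popescu and Wu (2007) analyze exponentially smoothed reference prices, the former by continuous-time control. Baek et al. (2025) study price cycles under finite memory. The closest work is Agrawal and Tang (2024). We use their model and their exchange argument for markdowns. Our dual functional is an instance of the nonconvex duality of Toland (1978).

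**Pricing and learning.** Den Boer and Keskin (2022) learn under reference effects with slowly moving prices, and Kazerouni and Van Roy (2017) learn across episodes. Neither covers a single ARM trajectory. The rates without reference effects are due to Kleinberg and Leighton (2003) and Wang et al. (2021); see also Ye and Jiang (2023). We borrow binwise polynomial regression from Wang et al., and elimination with selective sampling from Auer (2002).

Bastani et al. (2021) and Chai et al. (2026) obtain free exploration from random covariates. In our problem the variation comes from a shadow price that must be estimated and that passes each value only once.

**Learning under markdown constraints.** Chen (2021) and Jia et al. (2021) obtain $T^{3/4}$ rates when actions are required to be monotone. Our loss-only result shows a similar effect with no such constraint.

## 2 Problem Formulation

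In each round $t\in[T]$ the seller posts $p_t\in[0,1]$ and observes $D_t=D(p_t,r_t)+\xi_t$, where
$$D(p,r)=H(p)+\eta^+(r-p)^+-\eta^-(p-r)^+,\qquad r_t=\frac{r_1+\sum_{s<t}p_s}{t}.$$
Here $\eta^+,\eta^-\in[0,1]$, and $r_1\in[0,1]$ is known. Given the past and $p_t$, the shock $\xi_t$ is centered and $1$-sub-Gaussian.

Write $V^{\mathbf p}=\sum_tp_tD(p_t,r_t)$ and $V^*=\sup_{\mathbf p}V^{\mathbf p}$. The regret of an algorithm is $\mathrm{REG}=V^*-\mathbb E V^{\mathbf p}$.

**Definition 2.1 (Demand classes).** Fix $L\ge1$. The class $\mathcal H_1$ contains all nonincreasing, left-continuous $H:[0,1]\to[0,L]$ with $H(1/L)\ge1/L$. For $\beta>1$, let $k=\lceil\beta\rceil-1$. The class $\mathcal H_\beta$ contains those $H\in\mathcal H_1$ whose first $k$ derivatives are bounded by $L$ and which satisfy $|H^{(k)}(x)-H^{(k)}(y)|\le L|x-y|^{\beta-k}$.

Thus $\mathcal H_1$ allows jumps. Our lower bounds for it use only Lipschitz functions.

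**Conventions.** Except in Proposition 2, we assume $\eta^+\ge\eta_0$ for a constant $\eta_0>0$. We write $\eta=\eta^+$, $\nu=\eta^+-\eta^-$ and $\Lambda=\ln T$. The seller knows $T,\beta,L,\eta_0$, but not $H,\eta^+,\eta^-$. Positive constants $c,C$ depend only on $\beta,L,\eta_0$, and $T$ is assumed larger than such a constant. In the lower bounds, constants may also depend on $\eta^-$.

## 3 Characterizing the (Near-)Optimal Pricing Policy

### 3.1 The Shadow Price Curve

Define
$$f(p)=pH(p)-\eta p^2,\qquad g(z)=\max_{p\in[0,1]}\{f(p)+zp\},\qquad \Delta(p,z)=g(z)-f(p)-zp .$$
The maximum exists because $f$ is upper semicontinuous. The single-round revenue is
$$pD(p,r)=f(p)+\eta pr+\nu p(p-r)^+. \tag{1}$$

Let $\kappa=1/(8L^3)$. For $p<2\kappa$ we have $f(p)<1/(4L^2)\le f(1/(2L))$. Hence, for $z\ge0$, every maximizer of $f(p)+zp$ is at least $2\kappa$. Monotonicity of $H$ also gives
$$f(p)+zp-f(q)-zq\le(L+z)(p-q)\qquad(q\le p,\ z\ge0). \tag{2}$$

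Call a pair $(g,\eta)$ *admissible* if $\eta\in[\eta_0,1]$ and $g$ is convex on $[0,\infty)$ with slopes in $[\kappa,1]$. The true pair is admissible.

**Lemma 3.1.** For an admissible pair there is a unique continuous $\rho:[0,\infty)\to[\kappa,1]$ such that
$$E:=g+\tfrac\eta2\rho^2\quad\text{satisfies}\quad E'=\rho. \tag{3}$$
Uniqueness also holds on every half-line $[z,\infty)$. The function $\rho$ is $C$-Lipschitz. The function $\lambda(z)=z-\eta\rho(z)$ has slopes in $[\kappa,1/\kappa]$ and a unique root $\underline z\in(0,1]$.

**Definition 3.1 (Shadow prices).** Let $\sigma(z)=\int_{\underline z}^z\frac{dy}{\eta\rho(y)}$, and let $\zeta$ be its inverse, so that $\dot\zeta=\eta\rho(\zeta)$ and $\zeta(0)=\underline z$. The shadow price of round $t$ is $z_t=\zeta(\ln(T/t))$. Let $p_t^*$ be the largest maximizer of $f(p)+z_tp$, and let $\Delta_t(p)=\Delta(p,z_t)$.

One can read $\rho(z)$ as the reference price that the optimal policy holds when the shadow price is $z$. By construction,
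$$\eta_0\kappa\ln(t/s)\le z_s-z_t\le\ln(t/s)\quad(s\le t),\qquad 0<z_t\le1+\Lambda. \tag{4}$$

### 3.2 Reduction to Single-Round Problems

For a price sequence $\mathbf p$, let
$$S(\mathbf p)=\sum_t\Delta_t(p_t),\qquad Q(\mathbf p)=\sum_tp_t(p_t-r_t)^+ .$$

**Theorem 1.** Let $H\in\mathcal H_1$, $\eta^+\in[\eta_0,1]$ and $\eta^-\in[0,1]$.

- **1a.** The sequence $\mathbf p^*$ is a markdown. Both $V^*$ and $V^{\mathbf p^*}$ equal $Tg(\underline z)+O(\Lambda)$.
- **1b.** Every price sequence satisfies
$$c\,\eta^-S(\mathbf p)-C\Lambda\ \le\ V^*-V^{\mathbf p}\ \le\ CS(\mathbf p)+C\Lambda .$$
- **1c.** Every price sequence satisfies $\eta Q(\mathbf p)\le S(\mathbf p)+C\Lambda$.

For linear demand, $p_t^*$ is an affine function of $z_t$ capped at $1$. This is the plateau followed by a decline that Agrawal and Tang found.

**Proposition 1 (Stability).** Suppose two admissible pairs satisfy $|\eta-\hat\eta|\le\epsilon$ and $|g(z)-\hat g(z)|\le\epsilon(1+z)$ for all $z\ge0$. Then
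$$|\rho(z)-\hat\rho(z)|\le C\epsilon(1+z),\qquad |z_t-\hat z_t|\le C\epsilon\,(1+\ln(T/t))^2 .$$

The proofs are in Appendix A.

## 4 Learning and Optimization under Demand Uncertainty

### 4.1 The Learning Challenges

**Challenge one: shadow prices depend on the future.** Computing $z_t$ requires demand at prices that become optimal only later. Testing such a price early can cost a constant per round.

**Challenge two: advance estimates can be too coarse.** A uniform error $\epsilon$ in demand can cost order $\epsilon$ per round if the seller commits to the estimated optimum. Prices must therefore be corrected during the markdown.

### 4.2 Solution Ideas and the Proposed Learning Algorithm

We use a pilot phase to estimate the shadow prices and the reference parameters. An error $\epsilon$ in these costs only $\widetilde O(\epsilon^2)$ per round on average. The prices themselves are then chosen adaptively. When $\beta>2$, recent sales at slightly higher prices are extrapolated to estimate the local slope of demand.

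**Parameters.** Let
$$\gamma=\gamma(\beta)=\max\left\{\frac{\beta+1}{\max\{2\beta+1,\,3\beta-1\}},\ \frac{2\beta+1}{4\beta+1}\right\},\qquad \epsilon=T^{-(1-\gamma)/2},\qquad\alpha=\min\{\beta,3\}.$$
Set $K=\lceil\epsilon^{-2/\beta}\rceil$ if $\beta\le2$, and $K=\lceil\epsilon^{-1/(\alpha-1)}\rceil$ otherwise. Put $h=1/K$ and $b=h^\alpha$.

The bins $B_j=(1-jh,\,1-(j-1)h]$, $j\in[K]$, are numbered from the top. Let $B_j^+$ be the set of points within $h/4$ of $B_j$. The price grid $\mathcal P$ consists of the multiples of $\omega$ in $(0,1]$, where $\omega=h$ if $\beta=1$ and $\omega=1/T$ otherwise. In both cases $\omega\le b$.

**Active prices.** Given pilot estimates $\hat\eta=\hat\eta^+$, $\hat\nu=\hat\eta^+-\hat\eta^-$ and $\hat z_t$, define
$$Y_t=D_t-\hat\eta r_t-\hat\nu(p_t-r_t)^+,\qquad\phi_t(p)=\big(1,\,p,\,p^2,\,r_t,\,(p-r_t)^+\big)^\top .$$
For $p\in B_j$, let the following sums run over the earlier *Explore* rounds whose price lay in $B_j$:
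$$A_j=I+\sum_s\phi_s(p_s)\phi_s(p_s)^\top,\qquad \hat F_t(p)=p\Big(\hat z_t+\phi_t(p)^\top A_j^{-1}\sum_s\phi_s(p_s)Y_s\Big).$$
Let $u_t(p)=\|\phi_t(p)\|_{A_j^{-1}}$ and $w_t(p)=\Lambda(u_t(p)+b)$. The active set is
$$\mathcal A_t=\Big\{p\in\mathcal P:\ \hat F_t(p)+w_t(p)\ge\max_{q\in\mathcal P}\big(\hat F_t(q)-w_t(q)\big)\Big\}.$$
Write $q_t=\max\mathcal A_t$ and $\bar u_t=\max_{p\in\mathcal A_t}u_t(p)$.

**Algorithm 1: Shadow-price learning under ARM**

*Pilot phase.* Let $m=\lceil\Lambda^7/\epsilon^2\rceil$ and $J=\lceil(\Lambda^3/\epsilon)^{1/\beta}\rceil$.

1. Post price $1$ for $m$ rounds, price $0$ for $2m$ rounds, and price $1$ for $2m$ rounds. Compute $\sum_t(D_t-D_{t+m})/\sum_t(r_t-r_{t+m})$ over $m<t\le2m$ and over $3m<t\le4m$. Project the first ratio onto $[\eta_0,1]$ to get $\hat\eta^+$, and the second onto $[0,1]$ to get $\hat\eta^-$.
2. Post each node $0,1/J,\dots,1$ for $m$ rounds. Average its demands after subtracting the estimated reference effect. Define $\hat H(p)$ by polynomial interpolation through the $\lceil\beta\rceil$ nodes nearest to $p$.
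3. Let $\mathcal P_0$ be the set of nodes if $\beta=1$, and $\mathcal P$ otherwise. Put $\hat g(z)=\max_{p\in\mathcal P_0,\,p\ge\kappa}\{p\hat H(p)-\hat\eta p^2+zp\}$. Compute the shadow prices $\hat z_t$ of $(\hat g,\hat\eta)$.

*Adaptive phase.* In each remaining round, use the first rule that applies.

- **Explore.** If $\bar u_t>b$, post an active price attaining $\bar u_t$.
- **Refine** (only if $\beta>2$). Let $q_t\in B_i$. For $j\in\{i-2,i-4,i-6\}$, let $\mathcal S_j$ contain the adaptive-phase rounds $s<t$ with
$$p_s\in B_j^+,\qquad p_s\le r_s+h,\qquad \ln(t/s)\le h\Lambda .$$
If $i\ge7$ and all three sets have size at least $b^{-2}$, find the quadratic $P$ with $\sum_{s\in\mathcal S_j}(P(p_s)-Y_s)=0$ for each of them. Post a maximizer of $p(P(p)+\hat z_t)$ over $\mathcal A_t$.
- **Default.** Post $q_t$.

The quadratic exists and is unique. Indeed, a quadratic with zero average on all three sets has a root in each of three disjoint intervals, so it vanishes.

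## 5 Regret Analysis

**Theorem 2.** For every $\beta\ge1$, Algorithm 1 has $\mathrm{REG}=\widetilde O(T^{\gamma(\beta)})$, uniformly over $H\in\mathcal H_\beta$, $\eta^+\in[\eta_0,1]$, $\eta^-\in[0,1]$ and $r_1\in[0,1]$.

**Theorem 3.** Fix $\beta\ge1$, $\eta^+,\eta^-\in(0,1]$ and $r_1$. Let $L$ exceed a constant $L_0(\beta)$, and let the shocks be independent standard Gaussians. Every algorithm, even one that knows $\eta^\pm$, has $\sup_{H\in\mathcal H_\beta}\mathrm{REG}=\Omega(T^{\gamma(\beta)})$.

The next result shows that the positive gain effect in Theorem 2 cannot be dropped.

**Proposition 2.** Regret $\widetilde O(T^{(2\beta+1)/(3\beta+1)})$ is attainable uniformly over $H\in\mathcal H_\beta$ and $\eta^\pm\in[0,1]$. If $\eta^+=0<\eta^-$, and $L$ and the shocks are as in Theorem 3, every algorithm has worst-case regret $\Omega(T^{(2\beta+1)/(3\beta+1)})$.

Theorem 3 and Proposition 2 are proved in Appendix B.

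### 5.1 Proof of Theorem 2

By Theorem 1b, it suffices to bound $S=S(\mathbf p)$ on an event of probability at least $1-1/T$. The pilot lasts $T_1=\widetilde O(\epsilon^{-2-1/\beta})$ rounds.

In the three smoothness regimes, $T^\gamma$ equals $\epsilon^{-2-2/\beta}$, $\epsilon^{-(\beta+1)/(\beta-1)}$ and $\epsilon^{-2-1/\beta}$, respectively. The last two exponents cross at $\beta=1+\sqrt2$. Since $K/b=K^{\alpha+1}$, it follows that
$$T_1+K/b+T\epsilon^2=\widetilde O(T^\gamma). \tag{5}$$

**Step 1: Bounding the estimation errors.** We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let the vectors $x_s$ be predictable, and let $A^{(n)}=I+\sum_{s\le n}x_sx_s^\top$. With probability at least $1-\delta'$, for all $n$,
$$\Big\|\sum_{s\le n}x_s\xi_s\Big\|^2_{(A^{(n)})^{-1}}\le\ln\det A^{(n)}+2\ln(1/\delta').$$
Deterministically, $\sum_{s\le n}\min\{1,\|x_s\|^2_{(A^{(s-1)})^{-1}}\}\le2\ln\det A^{(n)}$. For our features, $\ln\det A^{(n)}\le C\Lambda$.

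By the first result, sub-Gaussian martingale tails and a union bound, the following hold together with probability at least $1-1/T$.

- (i) Each average of $m$ shocks used in the pilot has magnitude at most $C\epsilon/\Lambda^3$.
- (ii) In each bin and at all times, the Explore rounds satisfy $\|\sum_s\phi_s(p_s)\xi_s\|_{A_j^{-1}}\le C\sqrt\Lambda$.
- (iii) For all $j,s_0,n$, consider the first $n$ rounds $s\ge s_0$ with $p_s\in B_j^+$ and $p_s\le r_s+h$. The sum of their shocks has magnitude at most $C\sqrt{n\Lambda}$.

We work on this event. In the second pilot block, $r_t=(r_1+m)/t$, so $r_t-r_{t+m}\ge1/6$ for the pairs used. In the third, $1-r_t=(2m+1-r_1)/t$, so $r_{t+m}-r_t\ge1/10$. The functions $D(0,\cdot)$ and $D(1,\cdot)$ are affine with slopes $\eta^+$ and $\eta^-$. Hence $|\hat\eta^\pm-\eta^\pm|\le C\epsilon/\Lambda^3$.

The node estimates have errors of the same order. For $\beta>1$, interpolation multiplies these by a constant and adds $O(J^{-\beta})$. Thus $|\hat H-H|\le C\epsilon/\Lambda^3$ on $\mathcal P_0$. Rounding down with (2) gives $|\hat g(z)-g(z)|\le C\epsilon(1+z)/\Lambda^3$. Proposition 1 then gives $|\hat z_t-z_t|\le\epsilon/2$ for all $t$.

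We have $Y_t=d_t(p_t)+\xi_t$, where
$$d_t(p)=H(p)-\eta p+(\eta-\hat\eta)r_t+(\nu-\hat\nu)(p-r_t)^+ .$$
Let $F_t(p)=p(d_t(p)+\hat z_t)$. The bounds above show that
$$p\mapsto F_t(p)-f(p)-z_tp\quad\text{is }\epsilon\text{-Lipschitz}. \tag{6}$$

**Step 2: Bounding the cost of Lipschitz errors.** Put $\delta=\epsilon\Lambda^2$ and
$$a_t=g(z_t+2\delta)+g(z_t-2\delta)-2g(z_t)\ge0 .$$

**Lemma 5.1.** We have $\sum_ta_t=\widetilde O(T\epsilon^2)$. If $\Delta_t(p)\le x+\delta|p-p_t^*|$, then
$$\delta|p-p_t^*|\le x+a_t\qquad\text{and}\qquad\Delta_t(p)\le2x+a_t .$$

*Proof.* On $\mathbb R$, the function $g$ is convex with slopes in $[0,1]$. So $a_t=\int(2\delta-|z_t-y|)^+\,dg'(y)$ for a measure $dg'$ of mass at most one. By (4), the $z_t$ are at least $c/T$ apart. Thus $\sum_ta_t\le C\delta(1+T\delta)$.

Bound $g(z_t+2\delta)$ from below using the larger of $p$ and $p_t^*$, and $g(z_t-2\delta)$ using the smaller. This gives $2\delta|p-p_t^*|\le a_t+\Delta_t(p)$, and both inequalities follow. ∎

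**Step 3: Bounding the loss of active prices.** In each bin, the Explore rounds satisfy $\sum\bar u_t^2\le C\Lambda$ and $\bar u_t>b$. So there are at most $C\Lambda/b^2$ of them. By Cauchy–Schwarz, they satisfy $\sum\bar u_t\le C\Lambda/b$.

By Taylor's theorem, $d_t(p)=\theta_j^\top\phi_t(p)+O(b)$ on $B_j\cap\mathcal P$, where $\theta_j$ does not depend on $t$ and $\|\theta_j\|\le C$. For $\beta=1$ this is exact, because each bin has one grid point.

The approximation errors $e_s$ in the Explore rounds of a bin satisfy
$$\Big\|\sum_s\phi_s(p_s)e_s\Big\|_{A_j^{-1}}\le\Big(\sum_se_s^2\Big)^{1/2}\le C\sqrt\Lambda .$$
Together with (ii), this gives $|\hat F_t-F_t|\le C\sqrt\Lambda\,(u_t+b)\le w_t$ on $\mathcal P$.

Consequently, every maximizer $p_t^\circ$ of $F_t$ on $\mathcal P$ is active. Also, every active $p$ has $F_t(p_t^\circ)-F_t(p)\le4\Lambda(\bar u_t+b)$. Rounding $p_t^*$ down and using (2) and (6) gives
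$$F_t(p_t^\circ)\ge F_t(p_t^*)-C\Lambda\omega. \tag{7}$$
By (6), $\Delta_t(p)\le F_t(p_t^*)-F_t(p)+\epsilon|p-p_t^*|$. Lemma 5.1 now yields
$$\max\{\Delta_t(p),\ \delta|p-p_t^*|\}\le C\Lambda(\bar u_t+b)+a_t\qquad(p\in\mathcal A_t). \tag{8}$$

Each pilot round contributes at most $C\Lambda$ to $S$. By (5) and (8), pilot and Explore rounds together contribute $\widetilde O(T^\gamma)$. Every other round contributes at most $C\Lambda b+a_t$.

If $\beta\le2$, then $b\le\epsilon^2$, and the theorem follows. From now on $\beta>2$, so $\epsilon/4\le b/h\le\epsilon$.

**Step 4: Bounding the loss in Refine rounds.** In a Refine or Default round with $a_t\le b$, inequality (8) gives
$$|p-p_t^*|\le Ch/\Lambda\le h/10\qquad(p\in\mathcal A_t). \tag{9}$$
Call such a round *regular* if also $p_t\le r_t+h$. Let $N$ be the number of rounds in $[T]$ that are not regular.

A round that fails only the last condition has $p_t\ge\kappa$, so it adds at least $\kappa h$ to $Q$. By Theorem 1c,
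$$N\le T_1+\frac{CK\Lambda}{b^2}+\frac{\sum_ta_t}{b}+\frac{C(S+\Lambda)}h,\qquad\text{so}\qquad bN\le\widetilde O(T^\gamma)+C\epsilon S. \tag{10}$$

Consider a regular Refine round $t$, and let $G(p)=H(p)-\eta p+(\eta-\hat\eta)r_t$. Every sample $s$ used in this round has $|r_t-r_s|\le\ln(t/s)\le h\Lambda$ and $(p_s-r_s)^+\le h$. Hence $|d_s(p_s)-G(p_s)|\le C\epsilon h\le Cb$.

Let $P_0$ be the quadratic Taylor polynomial of $G$ at $q_t$. Within distance $8h$ of $q_t$, we have $|P_0-G|\le Cb$ and $|P_0'-G'|\le Cb/h$. By (iii), the average of $P-P_0$ on each of the three sample sets has magnitude at most $Cb\sqrt\Lambda$.

These averages are attained at three points that are at least $h/2$ apart and within $8h$ of $q_t$. Lagrange interpolation therefore gives, within distance $h$ of $q_t$,
$$|P-G|\le Cb\sqrt\Lambda,\qquad|P'-G'|\le C\epsilon\sqrt\Lambda .$$
So $p(P(p)+\hat z_t)-f(p)-z_tp$ is $\delta$-Lipschitz on this interval, which contains $\mathcal A_t$ by (9). By the choice of $p_t$,
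$$\Delta_t(p_t)\le\Delta_t(p_t^\circ)+\delta|p_t^\circ-p_t^*|+\delta|p_t-p_t^*| .$$
By (6), (7) and Lemma 5.1, each of the first two terms is at most $C\Lambda/T+a_t$. Applying the lemma again gives $\Delta_t(p_t)\le C\Lambda/T+5a_t$. Regular Refine rounds thus contribute $\widetilde O(T\epsilon^2)$.

**Step 5: Bounding the loss in Default rounds.** A regular Default round contributes at most $C\Lambda b$. Let $z^\dagger$ be the smallest real $z$ at which price $1$ maximizes $f(p)+zp$. It is finite because $f$ is Lipschitz.

If $z_t\ge z^\dagger+\epsilon$, then $\Delta_t(p)\ge\epsilon(1-p)$ for all $p$. By (6), price $1$ maximizes $F_t$, so $q_t=1$ and a Default round contributes nothing. At most $1+CT\epsilon$ rounds have $z_t\in[z^\dagger,z^\dagger+\epsilon]$. The regular Default rounds among them contribute $\widetilde O(T\epsilon^2)$.

For the remaining rounds, let $\mathcal T_j=\{t:z_t<z^\dagger,\ p_t^*\in B_j\}$ and $n_j=|\mathcal T_j|$, with $n_j=0$ for $j\le0$. The next lemma, proved in Appendix B.1, says that the optimal markdown spends similar amounts of time in neighboring bins.

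**Lemma 5.2.** $\sum_{j=1}^K(n_j-n_{j-1})^+\le C(Th^{\alpha-2}+K)$.

Suppose $t\in\mathcal T_j$ is a regular Default round and $j\ge8$. By (9), the three bins inspected by the Refine rule have indices in $[j-7,j-1]$. One of them, say $j'$, has $|\mathcal S_{j'}|<b^{-2}$.

Every $s\in\mathcal T_{j'}$ precedes $t$, because $\mathbf p^*$ is a markdown. Both $p_s^*$ and $p_t^*$ are interior maximizers, so $z_s-z_t=f'(p_t^*)-f'(p_s^*)\le Ch$. By (4), $\ln(t/s)\le h\Lambda$. By (9), every regular round of $\mathcal T_{j'}$ therefore belongs to $\mathcal S_{j'}$.

Writing $N_i$ for the number of irregular rounds in $\mathcal T_i$, we obtain
$$n_j\le b^{-2}+\sum_{i=j-7}^{j-1}N_i+\sum_{i=j-6}^{j}(n_i-n_{i-1})^+ .$$
For $j\le7$ the same bound holds by telescoping. So there are at most $K/b^2+7N+C(Th^{\alpha-2}+K)$ regular Default rounds with $z_t<z^\dagger$. Since $bh^{\alpha-2}\le\epsilon^2$, they contribute at most $\widetilde O(T^\gamma)+C\Lambda bN$.

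**Step 6: Putting it all together.** Irregular Refine and Default rounds contribute at most $C\Lambda bN+\sum_ta_t$. Adding all contributions and using (10),
$$S\le\widetilde O(T^\gamma)+C\Lambda\epsilon S .$$
For large $T$ we have $C\Lambda\epsilon\le1/2$, so $S=\widetilde O(T^\gamma)$. The failure event adds $O(1)$ to the regret. ∎

## 6 Conclusions and Future Directions

With a positive gain effect, pricing under ARM reduces to single-round problems linked by one stable curve of shadow prices. This gives a near-optimal policy for general demand and the minimax regret exponent on the Hölder scale $\beta\ge1$.

**From the algorithm design perspective.** We have not optimized logarithmic factors, and Algorithm 1 needs to know $\beta$. On the boundary $\eta^-=0<\eta^+$, Theorem 2 applies, but we have not proved a matching lower bound.

**From the customer behavior perspective.** The reference response here is piecewise linear. It is open whether a reduction like Theorem 1 holds for curved responses or for sales-weighted averages.

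## Appendix A: Missing Proofs in Section 3

### A.1 Proofs of Lemma 3.1 and Proposition 1

**Existence.** Let $\Pi$ be the projection onto $[\kappa,1]$. On $[0,n]$, solve backward
$$E'=\Pi\Big(\sqrt{2(E-g)^+/\eta}\Big),\qquad E(n)=g(n)+\eta/2 .$$
The right side is continuous in $z$ and Lipschitz in $E$. Almost everywhere, $(E-g)'\ge0$ where $E-g\ge\eta/2$, and $(E-g)'\le0$ where $E-g\le\eta\kappa^2/2$. Going backward, $E-g$ therefore stays in $[\eta\kappa^2/2,\eta/2]$, and $\Pi$ is inactive.

By Arzelà–Ascoli, a subsequence converges locally uniformly as $n\to\infty$. The limit satisfies the integrated equation, so $\rho=\sqrt{2(E-g)/\eta}$ solves (3). This $\rho$ is $C$-Lipschitz.

Differentiating (3) gives $\lambda'=1-\eta\rho'=g'/\rho\in[\kappa,1/\kappa]$ almost everywhere. Since $\lambda(0)<0\le\lambda(1)$, there is a unique root in $(0,1]$.

**Comparison.** Take solutions for two admissible pairs on a common half-line. Put
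$$d=E-\hat E,\qquad R=g-\hat g+\tfrac12(\eta-\hat\eta)\hat\rho^2,\qquad\vartheta=\tfrac\eta2(\rho+\hat\rho)\in[\eta_0\kappa,1].$$
Then $d=R+\vartheta d'$. Since $d$ grows at most linearly,
$$d(z)=\int_z^\infty\frac{R(y)}{\vartheta(y)}\exp\Big(-\int_z^y\frac1\vartheta\Big)\,dy .$$
If the pairs agree on the half-line, then $d=0$ there. This proves uniqueness.

In general, the formula averages $R$ under a probability measure whose tail beyond $y$ is at most $e^{-(y-z)}$. Under the hypotheses of Proposition 1, $|d(z)|\le C\epsilon(1+z)$. Hence $|\rho-\hat\rho|=|d-R|/\vartheta\le C\epsilon(1+z)$.

Since $\lambda'\ge\kappa$, the two roots differ by at most $C\epsilon$. Thus $|\sigma(z)-\hat\sigma(z)|\le C\epsilon(1+z)^2$. Finally, $\sigma'\ge1$ and $\sigma(z_t)=\hat\sigma(\hat z_t)$, so
$$|z_t-\hat z_t|\le|\hat\sigma(\hat z_t)-\sigma(\hat z_t)|\le C\epsilon(1+\ln(T/t))^2 .$$
This proves both statements. ∎

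### A.2 Proof of Theorem 1

**Step 1: A continuous problem and its dual.** We use reversed logarithmic time $\tau=\ln(T/t)$, and write $\langle y\rangle=\int_0^\infty e^{-\tau}y(\tau)\,d\tau$. If $y$ is locally Lipschitz and $y,\dot y$ grow polynomially, then
$$\langle\dot y\rangle=\langle y\rangle-y(0). \tag{11}$$

For measurable $p:[0,\infty)\to[0,1]$, define
$$r(\tau)=\int_\tau^\infty e^{\tau-x}p(x)\,dx,\qquad U(p)=\langle f(p)+\eta pr\rangle .$$
Then $\dot r=r-p$. For Lipschitz $z$, applying (11) to $zr$ gives
$$\langle zp\rangle=z(0)r(0)+\langle\dot zr\rangle. \tag{12}$$

Define the inner product $[x,y]=x(0)y(0)+\langle xy\rangle$, with norm $\|\cdot\|$. Taking $z=r$ in (12) gives $\langle pr\rangle=\frac12\|r\|^2$.

For continuous $q:[0,\infty)\to[0,1]$, let
$$z^q(\tau)=\eta q(0)+\eta\int_0^\tau q,\qquad\Phi(q)=\langle g(z^q)\rangle-\tfrac\eta2\|q\|^2 .$$
By (12), $\langle z^qp\rangle=\eta[q,r]$. Completing the square gives the identity
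$$U(p)=\Phi(q)-\langle\Delta(p,z^q)\rangle+\tfrac\eta2\|r-q\|^2. \tag{13}$$

**Step 2: The dual decreases quadratically from its maximum.** Let $q^*=\rho(\zeta)$ and $v=g(\underline z)$. Note that $z^{q^*}=\zeta$. We claim
$$\Phi(q^*)=v,\qquad \Phi(q)\le v-c\|q-q^*\|^2\quad\text{for all }q. \tag{14}$$

Put $R=q-\rho(z^q)$ and $\Psi(z)=E(z)-z^2/(2\eta)$. Applying (11) to $E(z^q)$ and using (3) gives
$$\Phi(q)=\Psi(\eta q(0))-\tfrac\eta2\langle R^2\rangle .$$
We have $\Psi'=-\lambda/\eta$ and $\Psi(\underline z)=v$. So $\Phi(q^*)=v$, and $\lambda'\ge\kappa$ implies
$$v-\Phi(q)\ge c\big((q(0)-q^*(0))^2+\langle R^2\rangle\big). \tag{15}$$

Let $y(\tau)=\sigma(z^q(\tau))-\tau$, the time shift of $z^q$ relative to $\zeta$. Then $\dot y=R/\rho(z^q)$ and $|y(0)|\le|q(0)-q^*(0)|/\kappa$. By (11),
$$\langle y^2\rangle=y(0)^2+2\langle y\dot y\rangle\le y(0)^2+\tfrac12\langle y^2\rangle+2\langle\dot y^2\rangle .$$
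With (15), this gives $\langle y^2\rangle\le C(v-\Phi(q))$.

Also $|z^q-\zeta|\le|y|$, because $\sigma'\ge1$. Since $\rho$ is Lipschitz, $|q-q^*|\le|R|+C|y|$. This proves (14).

**Step 3: Two-sided bounds.** Taking $q=r$ in (13) and using (14) gives $v-U(p)\ge c\|r-q^*\|^2$. Taking $q=q^*$ gives
$$v-U(p)=\langle\Delta(p,\zeta)\rangle-\tfrac\eta2\|r-q^*\|^2 .$$
Together these imply
$$c\langle\Delta(p,\zeta)\rangle\le v-U(p)\le\langle\Delta(p,\zeta)\rangle. \tag{16}$$

Given a price sequence, set $p(\tau)=p_t$ when $Te^{-\tau}\in(t-1,t]$. On this interval, $|r(\tau)-r_t|\le2/t$ and $|\zeta(\tau)-z_t|\le\tau-\ln(T/t)$. Moreover, $\Delta$ is $1$-Lipschitz in $z$.

Let $W(\mathbf p)=\sum_t(f(p_t)+\eta p_tr_t)$. Summing the errors gives $|TU(p)-W|\le C\Lambda$ and $|T\langle\Delta(p,\zeta)\rangle-S|\le C\Lambda$. So (16) yields
$$cS-C\Lambda\le Tv-W\le S+C\Lambda. \tag{17}$$

**Step 4: Asymmetric effects.** By (1), $V^{\mathbf p}=W+\nu Q$. In particular, $W+\eta Q$ is the revenue when $\eta^-=0$. Sorting the prices into decreasing order cannot reduce this revenue. This is the exchange argument of Agrawal and Tang, which we check for this case.

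Suppose prices $x<y$ are posted in rounds $t,t+1$, and let $r=r_t$. Swapping them affects no other round. It changes revenue by $\eta$ times
$$y\Big[(r-y)^+-\Big(r-y-\frac{r-x}{t+1}\Big)^+\Big]-x\Big[(r-x)^+-\Big(r-x-\frac{r-y}{t+1}\Big)^+\Big].$$
If $r\le y$, the first bracket is zero and the second is nonpositive. If $r>y$, the second equals $(r-y)/(t+1)$ and the first is at least as large. In both cases the change is nonnegative.

A markdown has $p_t-r_t\le1/t$, and so $Q\le1+\Lambda$. With (17), this shows that *every* sequence satisfies $W+\eta Q\le Tv+C_1\Lambda$ for a constant $C_1$.

Put $\Gamma=Tv+C_1\Lambda-W$. Then $0\le\eta Q\le\Gamma$, which with (17) proves 1c. Furthermore,
$$Tv+C_1\Lambda-V^{\mathbf p}=(\Gamma-\eta Q)+\frac{\eta^-}{\eta}\,\eta Q\ \in\ \big[\eta^-\Gamma,\ \Gamma/\eta_0\big]. \tag{18}$$
Hence $V^*\le Tv+C_1\Lambda$. Since $S(\mathbf p^*)=0$, we also have $V^{\mathbf p^*}\ge Tv-C\Lambda$.

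The largest maximizer of $f(p)+zp$ is nondecreasing in $z$, so $\mathbf p^*$ is a markdown. This proves 1a. Part 1b follows from 1a, (17) and (18). ∎

## Appendix B: Missing Proofs in Section 5

### B.1 Proof of Lemma 5.2

Assume $z^\dagger>\underline z$, since otherwise all $n_j$ vanish. For $z\in[\underline z,z^\dagger)$, every maximizer of $f(p)+zp$ is interior and solves $f'(p)=-z$. So the largest maximizer $\pi(z)$ is strictly increasing. It is also right-continuous. Let $X$ be its range, a Borel set. The inverse of $\pi$ on $X$ is $-f'$.

Shadow price $z$ occurs at time $Te^{-\sigma(z)}$. The absolute derivative of this time is $\mu(z)=Te^{-\sigma(z)}/(\eta\rho(z))$. On $[\underline z,\infty)$, $\mu$ is bounded by $CT$ and is $CT$-Lipschitz. By a change of variables,
$$\Big|n_j-\int_{B_j}\varrho\Big|\le1,\qquad\text{where }\varrho(x)=|f''(x)|\,\mu(-f'(x))\text{ on }X\text{ and }\varrho=0\text{ elsewhere}.$$
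It therefore suffices to show $\int_X(\varrho(x)-\varrho(x+h))^+dx\le CTh^{\alpha-2}$. We split $X$ into three parts.

1. If $x+h\in X$, the integrand is at most $CTh^{\alpha-2}$, because $f''$ is $(\alpha-2)$-Hölder.
2. The points with $x+h\ge\sup X$ have measure at most $h$. They contribute at most $CTh\le CTh^{\alpha-2}$.
3. For any other point, $x+h$ lies in a jump interval $[y,y+\ell)$ of $\pi$, with $x\le y$.

In the third case, $y$ and $y+\ell$ are interior maximizers for the same $z$, so $f'(y)=f'(y+\ell)$. By Rolle's theorem, $f''$ vanishes between them. Hence $\varrho(x)\le CT(h+\ell)^{\alpha-2}$.

The points associated with this jump have measure at most $\min\{h,\ell\}$. Since $0<\alpha-2\le1$,
$$\min\{h,\ell\}\,(h+\ell)^{\alpha-2}\le2\ell h^{\alpha-2}.$$
The jump lengths sum to at most one, which finishes the proof. ∎

### B.2 Proof of Theorem 3

The construction parameters below are independent of those in Algorithm 1. Take $\eta_0=\eta^+$. By Theorem 1b, it suffices to bound $\mathbb ES$ from below.

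Fix a smooth function $\iota$ on $[0,1]$ with $\iota'\le-1$ and $p\,\iota(p)\le1$, such that $\iota(p)=1/p$ on $[1/4,1]$. Fix a smooth $\psi$ supported in $(0,1)$ with $0\le\psi\le1=\psi(1/2)$.

A *needle* of height $w$ on a bin $[x,x+h]\subset[1/4,1]$ adds $w\psi((p-x)/h)/p$ to $H$. It therefore adds $w\psi((p-x)/h)$ to $f$.

All base demands below satisfy $H\ge1$ and $H'\le-2$, and have Hölder norm bounded in terms of $\beta$. If $w/h^\beta$ is a small constant, adding disjoint needles keeps them in $\mathcal H_\beta$ for $L\ge L_0(\beta)$. Expected demand is nonnegative in all these instances.

A needle changes mean demand by at most $4w$. Let $N$ count the visits to its bin up to a stopping time, and let $\mathbb E_0$ refer to the instance without it. The chain rule for relative entropy and Pinsker's inequality bound the total variation between the two stopped histories by
$$\mathrm{TV}\le2w\sqrt{\mathbb E_0N}. \tag{19}$$

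**First construction: finding the current price.** For a small constant $c_0$, set
$$h=T^{-1/\max\{2\beta+1,\,3\beta-1\}},\quad w=c_0h^\beta,\quad M=4\lceil h^{\beta/2-1}\rceil,\quad\ell=Mh,\quad k=w/\ell^2,\quad n=Tk\ell .$$
Then $k\le1$ and $n\to\infty$. Also $nw^2/M=Tkhw^2\in[c_0^3/64,\ c_0^3/16]$.

Take $H_0(p)=3\iota(p)-1-kp/2+\eta p$. Place $\Theta(1/\ell)$ cells of length $\ell$ in $[1/2,3/4]$, at mutual distances at least $2\ell$. Split each cell into $M$ bins. Independently, leave each cell empty with probability $1/2$. Otherwise put a needle of height $w$ in one of its bins, chosen uniformly.

Let $z_t^0$ be the shadow prices of $H_0$. For the random instance, let $S'=\sum_t\Delta(p_t,z_t^0)$. Proposition 1 gives $|z_t-z_t^0|\le\delta:=Cw\Lambda^2$. The proof of Lemma 5.1 applies along the sequence $z_t^0$ with this $\delta$ and with $x=\Delta(p_t,z_t)$. It yields
$$S'\le2S+\widetilde O(1+Tw^2). \tag{20}$$

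Put $x_t=(z_t^0-1)/k$. Then
$$f_0(p)+z_t^0p\le3+\tfrac k2x_t^2-\tfrac k2(p-x_t)^2,$$
with equality on $[1/4,1]$. By (4) and $\underline z\le1$, the sequence $z_t^0$ crosses $[1,2]$ in steps of order $1/T$. Thus $x_t$ lies in a given cell for at least $cn$ rounds, and within $\ell$ of it for at most $C_2n$ rounds. Here $C_2$ does not depend on $c_0$.

Since $k\ell^2=w$, a round has $\Delta(p_t,z_t^0)\ge w/2$ in each of two situations.

- (a) The point $x_t$ is in a cell with a needle, and $p_t$ misses that needle's bin. The needle's peak exceeds $3+kx_t^2/2$ by at least $w/2$, while no price outside its bin exceeds that level.
- (b) The price $p_t$ is in an empty cell, and $x_t$ is at least $\ell$ from the cell. Moving the price by $\ell$ toward $x_t$ gains at least $w/2$.

Let $S_i'$ be the part of $S'$ from rounds in which $x_t$ or $p_t$ is in cell $i$. Then $\sum_iS_i'\le2S'$. Condition on all other cells, and let $N$ count the visits to cell $i$.

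If $\mathbb E_0N\ge2C_2n$, then (b) gives $\mathbb E_0S_i'\ge C_2wn/2$.

Otherwise, by (19) and Jensen's inequality, the total variation averaged over needle positions is at most $2w\sqrt{2C_2n/M}$. This is at most $1/4$ for small $c_0$. Consider the fraction of the rounds with $x_t$ in the cell that the seller spends in the randomly chosen bin. Its mean is at most $1/M\le1/4$ without the needle, and hence at most $1/2$ with it. By (a), $S_i'$ has mean at least $cwn$ when the cell is nonempty.

Summing over cells gives $\mathbb ES'\ge cwn/\ell=cTkw$. The error term in (20) is negligible, because $w/k=\ell^2$ is polynomially small. Therefore
$$\mathbb ES=\Omega(h^{-1-\beta})=\Omega\big(T^{(\beta+1)/\max\{2\beta+1,\,3\beta-1\}}\big).$$

**Second construction: timing the markdown.** Let $m=\lceil\beta\rceil+2$ and
$$\varphi(p)=3p\,\iota(p)-\big((p-\tfrac12)^+\big)^m .$$
This function attains its maximum throughout $[1/4,1/2]$. Let $\rho_\varphi$ solve (3) for the function $z\mapsto\max_p\{\varphi(p)+zp\}$, and put $a=\eta\rho_\varphi(0)$.

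Take $f_0(p)=\varphi(p)-ap$, that is, $H_0(p)=\varphi(p)/p-a+\eta p$. By uniqueness on half-lines, $\rho_0(z)=\rho_\varphi(z-a)$ for $z\ge a$. So the terminal shadow price is $\underline z_0=a$.

Set $h=T^{-1/(4\beta+1)}$ and $w=c_0h^\beta$. Place $M=\lfloor1/(8h)\rfloor$ bins in $[1/4,3/8]$. Let the index $1$ denote an instance with a needle of height $w$ in one of them. We first show that the needle shifts the timing of the markdown.

Let $Z=a+8w$. Then $0\le g_1-g_0\le w$ and $g_1(a)=g_0(a)+w$. On $[Z,\infty)$, price $1/2$ is at least as good as the needle, so $g_1=g_0$. By uniqueness, $\rho_1=\rho_0$ and $E_1=E_0$ there.

Proposition 1 gives $|\rho_1-\rho_0|\le Cw$ on $[0,Z]$, and hence $|E_1(a)-E_0(a)|\le Cw^2$. By (3),
$$\tfrac\eta2\big(\rho_0(a)^2-\rho_1(a)^2\big)=w+O(w^2).$$
Thus $\lambda_1(a)=\eta(\rho_0(a)-\rho_1(a))\ge w/2$, which implies $a-\underline z_1\ge\kappa w/2$. For all $z\ge Z$, it follows that
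$$\sigma_1(z)-\sigma_0(z)=\int_{\underline z_1}^a\frac{dy}{\eta\rho_1(y)}+O(w^2)\ge\frac{\kappa w}4. \tag{21}$$

For $z>a$, the base maximizer is $x(z)=\frac12+((z-a)/m)^{1/(m-1)}$, as long as this is at most $1$. Let $\mathcal T$ contain the rounds with $x(z_t^0)\in[0.7,0.9]$, and let $t_1$ be the last of them. By (4), $|\mathcal T|\ge cT$ and $\min\mathcal T\ge cT$. Proposition 1 and (21) then give
$$cw\le z_t^0-z_t^1\le Cw\qquad(t\in\mathcal T).$$

The function $((p-\frac12)^+)^m$ is convex, and strongly convex on $[0.55,1]$. So whenever $x(z)\in[0.6,0.95]$, we have $\Delta^0(p,z)\ge c(p-x(z))^2$ for all $p$. For such $z$, also $x'(z)\ge c$. Moreover $\Delta^1\ge\Delta^0/2$, because the two gaps differ only on the needle, where $\Delta^0\ge c\ge2w$.

Put $X_i=\sum_{t\in\mathcal T}\Delta^i(p_t,z_t^i)$ for $i=0,1$. We have shown that every price sequence satisfies
$$X_0+X_1\ge cTw^2. \tag{22}$$
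Both variables are nonnegative and determined by round $t_1$.

Let $N$ count the visits to $[1/4,3/8]$ up to round $t_1$. Under the base instance, each visit adds at least $(z_t^0-a)/8\ge c$ to $S$. If $\mathbb E_0N\ge M/(16w^2)$, then $\mathbb E_0S\ge c/(hw^2)$.

Otherwise, some bin has at most $1/(16w^2)$ expected visits. For the needle in that bin, (19) gives $\mathrm{TV}\le1/2$. Then (22) implies $\mathbb E_0X_0+\mathbb E_1X_1\ge cTw^2/2$.

Both $1/(hw^2)$ and $Tw^2$ have order $T^{(2\beta+1)/(4\beta+1)}$. The two constructions together prove Theorem 3. ∎

### B.3 Proof of Proposition 2

**Upper bound.** Run pilot steps 1 and 2 with $\epsilon=T^{-\beta/(3\beta+1)}$, projecting both reference estimates onto $[0,1]$. As in Step 1 of Section 5.1, with probability at least $1-1/T$ the estimated revenue has error at most $C\epsilon$ on $\mathcal P_0\times[0,1]$.

Take the best sequence in $\mathcal P_0^T$ for the estimated model, and follow it after the pilot. Rounding any sequence down to $\mathcal P_0$ moves its prices and reference prices by at most $\epsilon$. Since $H$ is nonincreasing, this loses at most $CT\epsilon$. Replacing the first $T_1$ prices by the pilot moves each $r_t$ by at most $T_1/t$. The regret is therefore
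$$O(T\epsilon+T_1\Lambda)=\widetilde O\big(T^{(2\beta+1)/(3\beta+1)}\big).$$

**Lower bound.** We reuse $\iota$, $m$ and the needles of Appendix B.2. Let $h=T^{-1/(3\beta+1)}$ and $w=c_0h^\beta$. Take
$$H_0(p)=3\iota(p)+w-\chi(p)/p,\qquad\chi(p)=\big((p-\tfrac12)^+\big)^m(1-p).$$
Each alternative adds a needle of height $2w$ to one of $\Theta(1/h)$ bins in $[1/4,3/8]$.

In every instance, posting the best fixed price shows that $V^*\ge T\max_ppH(p)-1-\Lambda$. Since $\eta^+=0$, no round earns more than $\max_ppH(p)$.

Let $\mathcal E$ be the event that at least $wT$ of the first $\lfloor T/2\rfloor$ prices lie in $[1/4,3/8]$. On $\mathcal E$, every later round has $1-r_t\ge w/2$. Under $H_0$, its revenue falls short of the maximum $3+w$ by at least
$$w(1-p_t)+\chi(p_t)+\eta^-p_t(p_t-r_t)^+ .$$
This is at least $w/4$ if $p_t\le3/4$, and at least $c(1-r_t)$ otherwise. So on $\mathcal E$, the loss under $H_0$ is $\Omega(wT)$.

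Under an alternative, every price outside $[1/4,3/8]$ falls short by at least $w$. So on $\mathcal E^c$, the loss is again $\Omega(wT)$.

Stop the history as soon as $\mathcal E$ occurs, or at round $\lfloor T/2\rfloor$. Under $H_0$, some bin has at most $CwTh$ expected visits by then. By (19), the corresponding alternative has $\mathrm{TV}\le C\sqrt{w^3Th}\le1/2$ for small $c_0$. Thus $\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge1/2$. One of the two instances has regret $\Omega(wT)=\Omega(T^{(2\beta+1)/(3\beta+1)})$. ∎
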